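# Buffered Aloha with *K*-Exponential Backoff: Delay Analysis by Counting Pairs of Slots

Claude

*Autonomous unpublished manuscript*

*Abstract*— Dai and Lee obtained the mean access delay and mean queueing delay of buffered Aloha with *K*-Exponential Backoff by decomposing the network into independent queues. This paper gives a short proof of their result in the same model. One counting identity, applied to a packet and then to its queue, covers every cutoff phase *K* and both the probability-based and the window-based backoff rules. No generating function or phase distribution is computed.

Dai and Lee also argued heuristically that a large network with Exponential Backoff (*K*=∞) has unbounded mean queueing delay when the aggregate input rate exceeds about 0.3. For the probability-based rule, a separate argument proves this without the decomposition. It applies to every fixed positive aggregate input rate, provided that the retransmission factor is bounded away from 0 and 1 and the number of nodes is sufficiently large.

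*Index Terms*—Slotted Aloha, exponential backoff, queueing delay, access delay, contention window

## I. INTRODUCTION

In a buffered Aloha network, $n$ nodes with infinite first-in-first-out buffers share a slotted channel. Each node receives a packet with probability $\lambda=\hat\lambda/n$ per slot, and a transmission succeeds when it is the only one in its slot. A head-of-line (HOL) packet that has collided $j$ times is in phase $\min(j,K)$ and is sent with probability $q^{\min(j,K)}$, where $0<q<1$. Its access delay $X$ is the number of slots it spends as the HOL packet. Its queueing delay $T$ also includes the wait in the buffer.

The usual way to analyze these coupled queues is *decomposition*: the nodes are treated as independent, and each attempt succeeds independently with a common probability $p$. Under this assumption, access delay was studied in [3-6] and queueing delay for $K=\infty$ in [7]. The main result of Dai and Lee [1], which builds on [2], gives $\mathrm E[X]$ and $\mathrm E[T]$ for arbitrary $K$, with either retransmission probabilities or contention windows. Later treatments include [8-9].

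The proof in [1] differentiates a recursive system of generating functions twice, and does so for each backoff rule. It then derives the Pollaczek-Khinchine formula from three further transforms. The equation for $p$ is found by solving one Markov chain for the phase and another for the backoff counter. The derivation in [7] also uses transforms.

It will be shown that the delay formulas follow from the identity

$$\binom{a+b}{2}=\binom a2+ab+\binom b2, \tag{1}$$

which counts the pairs of slots in two adjacent intervals. The equation for $p$ follows from counting attempts per packet.

The ingredients are classical. The access delay is written as a sum over backoff stages in [5-7], attempts per packet are counted in [4], and the treatment of the workload is a discrete form of the arguments of Kingman [10] and Loynes [11]. What shortens the calculation is that, up to the cutoff, the mean number of pairs within a stage and the mean number of pairs joining it to earlier stages are multiples of the same quantity. A single geometric series remains, and the backoff rule enters through one constant.

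The threshold 0.3 in [1] does not follow from the delay formulas, and the argument given for it is heuristic. We therefore prove that conclusion separately, in the coupled network. This proof is longer than the heuristic, and the proof of the main result does not depend on it.

Section II proves the delay formulas and specializes them to $K=1$ and $K=\infty$. Section III compares the two backoff rules. Section IV treats the coupled network, with proofs in the appendices, and Section V concludes.

## II. QUEUEING DELAY OF *K*-EXPONENTIAL BACKOFF

Consider one queue of the decomposed model. Let $0<p<1$ and $1\le K\le\infty$, and put

$$r=1-p,\qquad w_j=q^{-\min(j,K)}.$$

Number the attempts of a packet $0,1,2,\ldots$ Let $B_j$ be the number of slots after attempt $j-1$, up to and including attempt $j$, with $B_0=1$. These gaps are independent of each other and of the outcomes of the attempts.

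Under the probability-based rule, $B_j$ is geometric with mean $w_j$. Under the window-based rule, it is uniform on $\{1,\ldots,W_j\}$ with $W_j=2w_j-1$, so that $\mathrm E\binom{B_j}2=(W_j^2-1)/6$. As in [1], the rounding of $W_j$ is ignored. In both cases

$$\mathrm E[B_j]=w_j,\qquad \mathrm E\binom{B_j}{2}=\theta\,w_j(w_j-1), \tag{2}$$

where $\theta=1$ for the probability-based rule and $\theta=2/3$ for the window-based rule. Set $\kappa=q+\theta(1-q)$, which equals $1$ and $(2+q)/3$, respectively.

**Theorem 1.** *In the decomposed model with gaps satisfying (2),*

$$\mathrm E[X]=\sum_{j\ge0}r^jw_j, \tag{3}$$

$$C:=\mathrm E\binom X2=\frac{\kappa}{1-q}\sum_{j\ge0}r^jw_j(w_j-1)+\frac r{p^2}\Big(\frac r{q^2}\Big)^K, \tag{4}$$

*where the last term is absent for $K=\infty$. If $\lambda\mathrm E[X]<1$, the steady-state mean queueing delay is*

$$\mathrm E[T]=\mathrm E[X]+\frac{\lambda C}{1-\lambda \mathrm E[X]}, \tag{5}$$

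*and otherwise it is infinite. The value $+\infty$ is allowed in (3)-(5).*

Proof: *The packet.* The access delay is the sum of the gaps that the packet uses. Gap $j$ is used with probability $r^j$, and then so are all earlier gaps. This gives (3) and, by (1) and (2),

$$C=\sum_{j\ge0}r^jw_j\Big(\theta(w_j-1)+\sum_{i<j}w_i\Big).$$

Since

$$\sum_{i<j}w_i=\frac{q}{1-q}(w_j-1)+(j-K)^+w_j\qquad\text{and}\qquad\sum_{k\ge1}kr^k=\frac r{p^2},$$

this is (4).

*The queue.* Let $V$ be the unfinished work at the start of a slot, and $A$ the work arriving in that slot. Then $A$ is independent of $V$. It is a copy of $X$ with probability $\lambda$, and zero otherwise. An arriving packet has delay $V+X$, and the next slot starts with work $V'=(V+A-1)^+$. By (1),

$$\binom{V'}2+V'=\binom{V+A}2=\binom V2+VA+\binom A2 .$$

In steady state $V'$ and $V$ have the same law. If $\mathrm E[V^2]<\infty$, taking means gives

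$$\mathrm E[V]=\lambda\mathrm E[X]\,\mathrm E[V]+\lambda C,$$

which is (5).

To remove the moment assumption, iterate the recursion. The steady-state $V$ has the law of $\sup_{k\ge0}\sum_{i=1}^k(A_i-1)$, where the $A_i$ are independent copies of $A$. For bounded $X$ with $\lambda\mathrm E[X]<1$, this has an exponential tail by Hoeffding's inequality. Applying (5) to $\min(X,b)$ and letting $b\to\infty$ proves it for general $X$, by monotone convergence. Finally, $V$ is stochastically increasing in $\lambda$, and (5) diverges as $\lambda\uparrow1/\mathrm E[X]$ because $C>0$. Together with $T\ge X$, this settles the case $\lambda\mathrm E[X]\ge1$. □

The series in Theorem 1 are geometric. For finite $K$ and $s=1,2$,

$$\sum_{j\ge0}r^jw_j^s=\frac{q^s}{q^s-r}-\Big(\frac{q^s}{q^s-r}-\frac1p\Big)\Big(\frac r{q^s}\Big)^K,$$

with the value $K+1/p$ when $q^s=r$. For $\kappa=1$, Theorem 1 is thus [1, (4)-(8)], once the last term in the braces of [1, (5)] is doubled. That factor of 2 is also needed for [1, (5)] to reduce to [1, (11)].

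### A. Queueing Delay of Geometric Retransmission

For $K=1$, Theorem 1 gives

$$\mathrm E[X]=1+\frac r{pq},\qquad \mathrm E[T]=\mathrm E[X]+\frac{\lambda r(r+\kappa p)}{pq\,[(1-\lambda)pq-\lambda r]}.$$

The queueing delay is finite, and given by this expression, exactly when $q>\lambda r/((1-\lambda)p)$. For fixed $p$, both delays decrease in $q$, so they are smallest at the upper end of the stable region. If $q=g/n$, with $p,g,\hat\lambda$ fixed and $pg>\hat\lambda r$, both grow linearly in $n$.

### B. Queueing Delay of Exponential Backoff

For $K=\infty$, the series (3) converges exactly when $q>r$, and (4) exactly when $q^2>r$. Summing them gives

$$\mathrm E[X]=\frac q{q-r},\qquad \mathrm E[T]=\mathrm E[X]+\frac{\kappa\lambda rq}{(q-r-\lambda q)(q^2-r)}. \tag{6}$$

The queueing delay is finite, and given by (6), exactly when $q>\sqrt{1-p}$ and $(1-\lambda)q>1-p$. This contains [1, (24)-(26)] and [1, (64)-(65)].

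## III. WINDOW-BASED AND PROBABILITY-BASED BACKOFF

### A. Probability of Success

The decomposed queues are linked by the requirement $p=(1-\tau)^{n-1}$, where $\tau$ is the long-run number of attempts of a node per slot. The next statement contains [1, Theorem 1].

**Theorem 2.** *In the decomposed model, for either backoff rule and $1\le K\le\infty$,*

$$p=\Big(1-\frac{\min(\lambda,1/\mathrm E[X])}{p}\Big)^{n-1}. \tag{7}$$

*If $\lambda\mathrm E[X]\le1$ and $n\to\infty$ with $\hat\lambda>0$ fixed, every limit point of $p$ is positive and satisfies $p=\exp(-\hat\lambda/p)$.*

Proof: A queue completes $\min(\lambda,1/\mathrm E[X])$ packets per slot, and a packet makes $1/p$ attempts on average. The law of large numbers gives (7). When $\lambda\mathrm E[X]\le1$, put $G=\hat\lambda/p$. Then $\hat\lambda=G(1-G/n)^{n-1}\le Ge^{-G/2}$ for $n\ge2$. So $G$ is bounded, and we may pass to the limit. □

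For $\hat\lambda\le e^{-1}$, let $p_S\le p_L$ be the roots of the limiting equation. Each gap contains one attempt, so a packet in phase $i\ge1$ attempts at rate $1/w_i\le q$ under either rule. The attempt rate of [1] is the sum of these rates over the backlogged nodes, plus $\lambda$ for every other node. It is therefore at most $\max(\hat\lambda,nq)$. Since $-\ln p_S=\hat\lambda/p_S\ge\hat\lambda$, it is at most $-\ln p_S$ whenever $q\le-(\ln p_S)/n$. This is [1, Theorem 2].

The stable regions of [1-2] are determined by this bound, the offered load $\lambda\mathrm E[X]$, and (7). None of them involves $\theta$, so the two rules have the same stable region.

Equation (7) also shows that the access delay of Exponential Backoff has an infinite second moment at a saturated operating point, where $\lambda\mathrm E[X]\ge1$. If $r<q^2$, then $\mathrm E[X]<1/(1-q)$, and (7) yields $1-q^2<p<q^{n-1}$. This is impossible for fixed $q$ and large $n$, which is the conclusion of [1, Appendix II].

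### B. Delay Comparison

At a common value of $p$, Theorem 1 shows that the two rules have the same mean access delay, and that their mean queueing delays are finite together. When they are finite, (4) and (5) give

$$\frac{2+q}3\le\frac{\mathrm E[T]_{\rm win}-\mathrm E[X]}{\mathrm E[T]_{\rm prob}-\mathrm E[X]}<1$$

for every $K$, with equality on the left for $K=\infty$. In the decomposed model, contention windows thus reduce the mean waiting time by less than one third.

## IV. EXPONENTIAL BACKOFF IN THE COUPLED NETWORK

The threshold 0.3 rests on a lower bound for the attempt rate in [1, Appendix III], which lets the number of backlogged nodes tend to infinity with $n$. At $p=p_L$ and $q>1-p_L$, however, the mean number of nonempty decomposed queues is $\hat\lambda\mathrm E[X]$, which is bounded. The step therefore needs information about the interaction of the queues. The next theorem establishes the conclusion directly for the Markov chain of all $n$ queue lengths and phases.

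**Theorem 3.** *Fix $\hat\lambda>0$ and $0<\delta<1/2$. For all sufficiently large $n$ and all $q\in[\delta,1-\delta]$, the coupled network with probability-based Exponential Backoff ($K=\infty$) has no stationary distribution with finite mean queueing delay.*

The proof is in Appendices I and II. The stable region $[1-p_L,1-p_S]$ of [1] is a compact subset of $(0,1)$, so the theorem covers all of it, for $\hat\lambda>0.3$ and for smaller rates as well. In particular, a finite value of (6) cannot be the stationary delay of arbitrarily large coupled networks. The required $n$ may be very large. We make no claim about the simulations with $n=100$ in [1], or about the coupled network with contention windows.

The closest earlier results concern $q=1/2$. Aldous [12] proved instability at every positive rate for an infinite population without buffers, and Goldberg and Lapinskas [13] extended this to all backoff protocols. With buffers, Håstad, Leighton and Rogoff [14] proved instability for $\hat\lambda>1/2$ and large $n$, while positive recurrence is known for rates that vanish sufficiently fast with $n$ [15]. Failure of the decomposition for saturated nodes is studied in [16].

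Appendix I borrows the comparison with an externally jammed channel from [12], and the domination of departures by independent Bernoulli variables from [13]. Potential functions exponential in the phase, as in Appendix II, appear in [14-15]. No theorem from these papers is used.

## V. CONCLUSIONS

In the decomposed model, the mean delays of *K*-Exponential Backoff follow from counting pairs of slots, and the probability of success follows from counting attempts. The two backoff rules differ only in the constant $\kappa$. In the coupled network, probability-based Exponential Backoff with fixed $q$ and fixed $\hat\lambda>0$ cannot have a finite stationary mean queueing delay once the number of nodes is large enough.

## APPENDIX I. MANY EMPTY NODES JAM THE CHANNEL

Let $\phi_t$ be the fraction of nodes that are empty at the start of slot $t$, before its arrivals. Let $Z_t=1$ if slot $t$ carries at most one transmission, and $Z_t=0$ otherwise.

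We use two standard inequalities. A sum $S$ of independent variables in $[0,1/M]$ with mean $\mu$ satisfies the Chernoff bounds $\Pr\{S\le\mu/2\}\le e^{-M\mu/8}$ and $\Pr\{S\ge2\mu\}\le e^{-M\mu/3}$. Increasing events of independent variables are positively correlated (Harris's inequality [17]).

**Lemma 1.** *In the setting of Theorem 3, for every $0<\varepsilon<1$ there is an $N$ such that, for all large $n$, all $q\in[\delta,1-\delta]$ and every initial state,*

$$\frac1N\sum_{t=1}^N\mathrm E[\phi_tZ_t]\le2\varepsilon .$$

Proof: Put $\eta=\varepsilon\min(\hat\lambda,1)/32$, and fix an integer $L$ with $\eta\delta\ln(1+L/2)\ge\ln(2/\eta)$. For a large integer $M$, set $D=\lceil e^{M/3}\rceil$ and $N=LMD^2$. We choose $M$ first and then take $n$ large.

At most one node empties per slot, so the claim is immediate if $\phi_1<\varepsilon$. Otherwise, mark $\lceil\varepsilon n\rceil$ empty nodes.

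Give the first packet arriving at each marked node a *shadow*. The shadow transmits together with the packet while the packet is present, but it treats every attempt as a collision and continues forever. The shadows are independent. For large $n$, each is born in any given slot of $[1,N]$ with probability at least $\lambda(1-\lambda)^N\ge\lambda/2$.

Write $1/v$ for the current transmission probability of a shadow. The mean increase of $v$ is $1/q-1$ per slot. Hence, $a\ge1$ slots after birth,

$$\mathrm E[v]=1+a(1/q-1)\le a/\delta. \tag{8}$$

*1) A jam starts.* Split $[1,N]$ into blocks of $LM$ slots. Call a block *covered* if the shadows born in it make at least two transmissions in each of its slots. By induction over these slots, no packet leaves during a covered block, and $Z_t=0$ throughout it.

For each nonempty subset of $[1,N]$, count the shadows whose transmissions in $[1,N]$ occupy exactly that subset. A node contributes at most one shadow, with probability at most $\lambda N$. Replacing its contribution by a Poisson number of shadows with the same mean costs at most $(\lambda N)^2$ in total variation. Up to an error $n(\lambda N)^2$, the counts are therefore independent Poisson variables.

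In the Poisson model, different blocks are covered independently. By (8) and Jensen's inequality, the number of transmissions in the $j$th slot of a block by shadows born in that block is Poisson with mean at least

$$\mu_j=\frac{\varepsilon\hat\lambda}2\Big(1+\sum_{a=1}^{j-1}\frac\delta a\Big).$$

Since $\mu_j\to\infty$, Harris's inequality shows that a block is covered with probability at least

$$\prod_{j=1}^{LM}\Pr\{\mathrm{Poisson}(\mu_j)\ge2\}=e^{-o(M)}.$$

So one of the first $D$ blocks is covered, except with probability at most $\exp(-De^{-o(M)})+n(\lambda N)^2$.

*2) The jam persists.* Put $h(a)=\delta/(a+M)$ for $1\le a\le LM$, and $h(a)=0$ for $a>LM$. The sum $H=\sum_ah(a)$ is at least $\delta\ln(1+L/2)$, so $\eta H\ge\ln(2/\eta)>3$.

For $LM<t\le N$, let $F_t$ be the sum of $\min(1/v,h(\text{age}))$ over the shadows born before slot $t$, evaluated at the start of that slot. By (8) and Jensen's inequality, a shadow of age $a\le LM$ contributes on average at least

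$$\mathrm E\Big[\frac1{v+1/h(a)}\Big]\ge\frac{h(a)}2.$$

Hence $\mathrm E[F_t]\ge\varepsilon\hat\lambda H/4\ge8\eta H$.

Let $G_t$ be the sum of the actual transmission probabilities in slot $t$, given the past. At most $Z_{t-a}$ packets left in slot $t-a$, and the shadow of such a packet contributes at most $h(a)$ to $F_t$. Therefore

$$G_t\ge F_t-\sum_ah(a)Z_{t-a},\qquad \Pr\{Z_t=1\mid\text{past}\}\le2e^{-G_t/2}. \tag{9}$$

The second bound holds because $Z_t\le2^{1-k}$ when $k$ nodes transmit, and the nodes decide independently given the past.

Generate each slot by first drawing a fresh uniform variable $U_t$ on $[0,1]$ and setting $Z_t=1$ when $U_t\le\Pr\{Z_t=1\mid\text{past}\}$. Then draw the rest of the slot from its conditional law. The indicators $\xi_t=\mathbf 1\{U_t\le\eta\}$ are independent. By the Chernoff bounds, except with probability $2Ne^{-M}$,

$$F_t\ge4\eta H\quad\text{and}\quad\sum_ah(a)\xi_{t-a}\le2\eta H\qquad\text{for all }LM<t\le N. \tag{10}$$

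Suppose that (10) holds and that $Z_s\le\xi_s$ in the $LM$ slots before $t$. Then (9) gives $G_t\ge2\eta H$ and $\Pr\{Z_t=1\mid\text{past}\}\le\eta$, so $Z_t\le\xi_t$ as well. By induction, $Z_t\le\xi_t$ from the first covered block up to slot $N$.

The two steps together give

$$\frac1N\sum_{t=1}^N\mathrm E[Z_t]\le\eta+\frac1D+2Ne^{-M}+\exp(-De^{-o(M)})+\frac{\hat\lambda^2N^2}{n}.$$

The right side does not depend on $q$ or on the initial state. It is below $\varepsilon$ when first $M$ and then $n$ are large. □

## APPENDIX II. PROOF OF THEOREM 3

Suppose that stationary distributions with finite mean delay exist along a sequence $n\to\infty$, with $q=q_n\in[\delta,1-\delta]$. By averaging over permutations of the nodes, we may take them to be symmetric. All means below are stationary, and the slot index is omitted.

Write $\Delta f$ for the change over one slot of a nonnegative function $f$ of the state. If $\Delta f$ is integrable, then

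$$\mathrm E[\Delta f]=0. \tag{11}$$

Indeed, this holds for $\min(f,b)$, and dominated convergence applies as $b\to\infty$. Taking $f$ to be a queue length shows that each node succeeds at rate $\lambda$. In particular, $\mathrm E[Z]\ge\hat\lambda$.

Let $u_i=q^{-j}$ if node $i$ is in phase $j$, and $u_i=1$ if it is empty. A packet arriving at node $i$ cannot leave before that node next transmits, which takes $u_i$ slots on average. Arrivals are independent of the state, so

$$m:=\mathrm E[u_1]\le\mathrm E[T]<\infty.$$

Given the state, let $x_i$ be the probability that node $i$ transmits, and $c_i$ the probability that some other node does. Put $s_i=x_i(1-c_i)$ and $y_i=x_iu_i$. Thus $s_i$ is the probability that node $i$ succeeds, and $y_i$ is $\lambda$ for an empty node and $1$ otherwise. A collision divides $u_i$ by $q$ and a success resets it to 1, so

$$\mathrm E[\Delta(u_i^k)\mid\text{state}]=y_iu_i^{k-1}\Big(\frac{c_i}{q^k}-1\Big)+s_i,\qquad k=1,2. \tag{12}$$

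Moreover, $u_i^k$ changes only when node $i$ transmits, and then by at most $(u_i/\delta)^k$. The conditional means of $|\Delta u_i|$, $|\Delta(u_i^2)|$ and $|\Delta u_1\Delta u_2|$ are therefore at most $1/\delta$, $u_i/\delta^2$ and $1/\delta^2$, respectively. Hence (11) applies to $u_1^2$ and to $u_1u_2$.

*1) The mean $m$ tends to infinity.* A packet transmits at most once in each phase, so $q^j\Pr\{\text{node 1 is nonempty and in phase }j\}\le\lambda$. With Markov's inequality, this gives, for every $k$,

$$1-\mathrm E[\phi]\le\lambda\sum_{j<k}\delta^{-j}+(1-\delta)^km .$$

If $m$ were bounded along a subsequence, then $\mathrm E[\phi]\to1$ along it. But $\mathrm E[\phi Z]\to0$ by Lemma 1, which contradicts $\mathrm E[Z]\ge\hat\lambda$. Thus $m\to\infty$.

Over at most $N$ slots, the mean absolute change of $u_1$ is at most $N/\delta$. Weighting Lemma 1 by the initial value of $u_1$ therefore gives $\mathrm E[u_1\phi Z]\le2\varepsilon m+N/\delta$. As $\varepsilon$ is arbitrary,

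$$\mathrm E[u_1\phi Z]=o(m). \tag{13}$$

*2) Balance of $u_1^2$.* By (11) and (12), $\mathrm E[y_1u_1c_1]\le q^2m$. Since $u_1\le y_1u_1+1$,

$$\mathrm E[u_1c_1]\le q^2m+1. \tag{14}$$

*3) Balance of $u_1u_2$.* By (11), (12) and symmetry,

$$\mathrm E\big[u_1\big(y_2(c_2/q-1)+s_2\big)\big]=-\tfrac12\mathrm E[\Delta u_1\Delta u_2]=O(1).$$

Here $\mathrm E[u_1s_2]\le m/(n-1)$, by symmetry and $\sum_is_i\le1$. Also $c_2\le c_1+x_1$ and $u_1x_1\le1$. It follows that

$$\mathrm E[u_1y_2(q-c_1)]\le o(m).$$

Next, $1-y_2$ vanishes unless node 2 is empty, and $q-c_1\le1-c_1\le\mathrm E[Z\mid\text{state}]$. Symmetry and (13) give

$$\mathrm E[u_1(1-y_2)(q-c_1)]\le\frac n{n-1}\mathrm E[u_1\phi Z]=o(m).$$

Adding the last two bounds yields $\mathrm E[u_1c_1]\ge qm-o(m)$. This contradicts (14), because $q-q^2\ge\delta(1-\delta)$ and $m\to\infty$. □
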